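# Riemannian manifolds with self-concordant barriers at all scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity bounds for geodesic interior point methods depend on the parameter of a self-concordant barrier. A Euclidean ball has a barrier of parameter 1 whatever its radius, while in hyperbolic space the parameter must grow with the radius.

We determine all the complete Riemannian manifolds with the Euclidean behaviour, self-concordance being required only along geodesics. They are the spaces $\mathbf R^n$ with inverse metric $|p|^2+\mathcal R(x,p,p,x)$, where $\mathcal R$ is any algebraic curvature tensor of nonnegative sectional curvature. On these spaces every ball about the origin has a barrier of parameter 1. On any other complete manifold, a barrier on a domain lying between the balls of radii $r$ and $Lr$ about a fixed point has parameter at least $cr^{1/3}$, with $c>0$ independent of $r$. On a nonflat Hadamard manifold the lower bound is linear in $r$ and needs no outer ball, and this order is attained on a surface. The proofs rest on a structure theory for functions which are quadratic along all geodesics.

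**Mathematics Subject Classification:** 90C51, 53C21, 53C22, 53C24.
**Key words:** Riemannian convex programming, self-concordance along geodesics, barrier parameter, quadratic function, rigidity.

## 1 Preliminary Discussion

The self-concordance condition of Nesterov and Nemirovskii [7] is carried to a Riemannian manifold by imposing it along every geodesic; see [5], [10], [11]. With this definition, Udrişte and Bercu [11] state a bound for the logarithmic barrier algorithm in terms of the number $m$ of constraints and the self-concordance constant $k$. Neither the curvature nor the size of the feasible region appears in it. These may, however, be hidden in the barrier parameter $k^2m$. We ask on which manifolds the parameter can stay bounded as the feasible region grows.

Hirai, Nieuwboer and Walter [3] construct barriers of parameter $O(1+r^2)$ for balls of radius $r$ in symmetric Hadamard spaces. Criscitiello, Nieuwboer and Walter [2] prove a lower bound of order $\sqrt r$ for balls in the hyperbolic plane, with extensions to nonflat symmetric Hadamard spaces and to pinched negative curvature. They leave open whether $\sqrt r$ is the true order, and whether such a bound holds for every convex set of the hyperbolic plane containing a ball of radius $r$.

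Our main result, Theorem 14, decides between bounded and unbounded growth on every complete manifold, for domains comparable to balls about a fixed point. There is no curvature hypothesis. The manifolds with bounded parameter form an explicit family, in which the curvature at the origin is an arbitrary tensor of nonnegative sectional curvature. On all the others the growth is at least polynomial. For nonflat Hadamard manifolds, Theorem 15 gives a linear lower bound on every domain containing the ball, which answers the two questions of [2]. Theorem 17 shows that large totally convex regions which are comparable to balls and have bounded parameter become convex in the ordinary sense after rescaling.

These results concern the barrier parameter, and hence the complexity guarantees. They are not lower bounds on the number of iterations of an algorithm. Their constants depend on the manifold and on the base point.

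The key is the limiting case $k=0$ of the definition in [11], in which the function is a polynomial of degree at most two on each geodesic. Affine functions split the manifold [4], and the equation $\nabla^2w=g$ characterizes Euclidean space [9]. Our equation is weaker, since only the symmetric part of $\nabla^3w$ vanishes, and it has curved solutions. The importance of this lack of symmetry for self-concordance was pointed out in [3]. We use a retraction in the manner of Sharafutdinov [8], and Poisson relations familiar from conformal mechanics [6].

Section 2 introduces the barriers and the model metrics. Section 3 contains the structure theory of quadratic functions. The lower bounds are proved in Section 4 and applied to convex programs in Section 5.

## 2 Barriers and model metrics

Throughout, $(M,g)$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge1$. We write $|X|$ for the norm given by $g$, $d$ for the distance, and $B(o,r)$ for an open ball. The curvature tensor is $\mathrm{Rm}$, with $\mathrm{Rm}(X,Y,Y,X)$ having the sign of the sectional curvature. A set is *totally convex* if it contains every geodesic segment whose ends it contains.

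**Definition 1.** A $C^3$ function $F$ on an open set $D\subset M$, with positive definite Hessian, is *$k$-self-concordant* if

$$|\nabla^3F(X,X,X)|\le 2k\,\big(\nabla^2F(X,X)\big)^{3/2}$$

for all tangent vectors $X$ at points of $D$. It is a *barrier of parameter* $\nu\ge1$ if it is 1-self-concordant, tends to $+\infty$ at each point of $\partial D$, and satisfies

$$dF(X)^2\le\nu\,\nabla^2F(X,X).$$

Up to the normalization of $k$, the first condition is that of [11]. The definition in [3] bounds $\nabla^3F(X,Y,Z)$ for all triples, so our lower bounds apply to it as well.

The following estimates are standard [7], [2].

**Lemma 2.** *Let $F$ be a barrier of parameter $\nu$ on $D$. Let $\gamma$ be a unit speed geodesic with $\gamma(0)\in D$, and put $s(t)=\nabla^2F(\dot\gamma,\dot\gamma)^{1/2}$.*

*1) We have $|(1/s)'|\le1$. If $\gamma$ leaves $D$ by the time $T>0$, then $s(0)\ge1/T$.*

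*2) If $\gamma((-T,T))\subset D$, then $s(0)\le3\nu/T$.*

*Proof.* Put $b=F\circ\gamma$, so that $b''=s^2$.

1) The first inequality restates self-concordance. If $1/s(0)>T$, then $b''$ stays bounded up to the first exit time. This contradicts $b\to\infty$.

2) Write $s_0=s(0)$. We may suppose that $b'(0)\ge0$ and $1/s_0<T$. From $b''(t)\ge s_0^2/(1+s_0t)^2$ we get $b'(1/s_0)\ge s_0/2$. On $[1/s_0,T)$ we have $(-1/b')'\ge1/\nu$. Hence $T-1/s_0\le2\nu/s_0$. ∎

In particular, if $B(o,r)\subset D$, then every unit vector $X$ at a point of $B(o,r/2)$ satisfies

$$\nabla^2F(X,X)^{1/2}\le\frac{6\nu}{r},\qquad |\nabla^3F(X,X,X)|\le2\Big(\frac{6\nu}{r}\Big)^3. \tag{1}$$

**Definition 3.** Let $\mathcal R$ be an algebraic curvature tensor on Euclidean $\mathbf R^n$ such that $K(x,p)=\mathcal R(x,p,p,x)\ge0$ for all $x,p$. The *model* $M_{\mathcal R}$ is $\mathbf R^n$ with the metric whose inverse is

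$$g^{ij}(x)p_ip_j=|p|^2+K(x,p).$$

For the coordinate vectors $x$ and $p$, the norm is always the Euclidean one.

**Theorem 4.** *The manifold $M_{\mathcal R}$ is complete, and $d(0,x)=|x|$. The function $|x|^2$ is 0-self-concordant. For every $R>0$, the function $-\ln(R^2-|x|^2)$ is a barrier of parameter 1 on $B(0,R)$.*

*Proof.* The symmetries of $\mathcal R$ give $K(x,p+tx)=K(x+tp,p)=K(x,p)$. Together with homogeneity, this yields

$$x\cdot K_p=p\cdot K_x=0,\qquad x\cdot K_x=p\cdot K_p=2K.$$

The geodesic equations are $\dot x=p+\frac12K_p$, $\dot p=-\frac12K_x$. Therefore

$$\frac{d}{dt}\frac{|x|^2}{2}=x\cdot p,\qquad \frac d{dt}(x\cdot p)=|p|^2,\qquad\frac d{dt}|p|^2=0.$$

The geodesic with initial data $(x,p)$ thus satisfies

$$|\gamma(t)|=|x+tp|. \tag{2}$$

Position and momentum stay bounded on bounded time intervals, which proves completeness. The geodesics from the origin are the lines $tp$, of speed $|p|$, so $d(0,x)=|x|$.

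By (2), $|x|^2$ restricts to a strictly convex quadratic polynomial on each nonconstant geodesic. On a chord of the ball, the proposed barrier has the form $\mathrm{const}-\ln(t-t_1)-\ln(t_2-t)$. This function $b$ satisfies $|b'''|\le2(b'')^{3/2}$ and $(b')^2\le b''$. ∎

The coordinates of $M_{\mathcal R}$ are normal at the origin. In normal coordinates any metric has the expansion

$$g^{ij}(x)p_ip_j=|p|^2+\tfrac13\mathrm{Rm}(x,p,p,x)+O(|x|^3|p|^2). \tag{3}$$

So the curvature of $M_{\mathcal R}$ at the origin is $3\mathcal R$.

**Example 5.** For $n=2$ and $K=(x_1p_2-x_2p_1)^2$ we obtain, in polar coordinates,

$$g=d\varrho^2+\frac{\varrho^2}{1+\varrho^2}\,d\theta^2.$$

This is a Cheeger deformation of the plane [1]. The unit angular field $Y$ is parallel along radial geodesics, and the barrier $F$ of Theorem 4 satisfies

$$\nabla^2F(Y,Y)=\frac{2}{(1+\varrho^2)(R^2-\varrho^2)}.$$

The step from the origin to $\varrho=R/4$ has Hessian norm $\sqrt2/4$, but it reduces the Hessian norm of $Y$ by a factor of order $R$. Hence the comparison of Hessians stated in [11, Theorem 4] does not follow from self-concordance along geodesics, even for parallel fields. We shall never use such a comparison.

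## 3 Properties of quadratic functions on a complete manifold

**Definition 6.** A $C^3$ function $q:M\to\mathbf R$ is *quadratic* if $(q\circ\gamma)'''=0$ for every geodesic $\gamma$. The vector space of these functions is denoted by $\mathcal Q=\mathcal Q(M)$.

For $z\in M$, let $j_zq=(c,b,A)$ consist of the value, the gradient and the Hessian operator of $q$ at $z$. If $q\in\mathcal Q$, then

$$q(\exp_zX)=c+g(b,X)+\tfrac12g(AX,X)\qquad\text{for all }X\in T_zM. \tag{4}$$

Thus $q$ is smooth. Since $\exp_z$ is onto, $j_z$ is injective on $\mathcal Q$, and $\mathcal Q$ has finite dimension.

On $T^*M$ we use the Hamiltonian $H=\frac12g^{ij}p_ip_j$ and the bracket $\{u,v\}=u_p\cdot v_x-u_x\cdot v_p$. A dot denotes the derivative $\{H,\cdot\}$ along the geodesic flow. By the Jacobi identity it is a derivation of the bracket.

**Lemma 7.** *The space $\mathcal Q$ is closed under the product*

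$$w*q=g(\operatorname{grad}w,\operatorname{grad}q).$$

*If $j_zw=(c',0,S)$ and $j_zq=(c,b,A)$, then*

$$j_z(w*q)=(0,\ Sb,\ SA+AS). \tag{5}$$

*Proof.* Let $q\in\mathcal Q$ and $u=q*q=\{\dot q,q\}$. Since $\dddot q=0$, successive differentiation gives

$$\dot u=\{\ddot q,q\},\qquad \ddot u=\{\ddot q,\dot q\},\qquad \dddot u=\{\ddot q,\ddot q\}=0. \tag{6}$$

So $q*q\in\mathcal Q$, and polarization proves the first assertion. In normal coordinates at $z$, formula (3) gives $w*q=Sx\cdot(b+Ax)+O(|x|^3)$. This is (5). ∎

**Lemma 8.** *Let $w\in\mathcal Q$ be bounded below.*

*1) The set $\Sigma$ of minimum points of $w$ is nonempty. The flow $\psi_t$ of $-\operatorname{grad}w$ converges pointwise, as $t\to\infty$, to a map $\pi:M\to\Sigma$ which fixes $\Sigma$.*

*2) The set $\Sigma$ is a closed, connected, complete, totally geodesic submanifold. If $z\in\Sigma$ and $S$ is the Hessian operator of $w$ at $z$, then $T_z\Sigma=\ker S$. Moreover, $\exp_zX\in\Sigma$ if and only if $X\in\ker S$.*

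*3) Let $z\in\Sigma$, and let $N$ be the orthogonal projection on $T_z\Sigma$. If $q\in\mathcal Q$ and $j_zq=(c,b,A)$, then*

$$q\circ\pi\in\mathcal Q,\qquad j_z(q\circ\pi)=(c,Nb,NAN).$$

*Proof.* 1) A polynomial of degree at most two which is bounded below is convex. Hence $w$ is convex. The speed of a descending gradient trajectory is then nonincreasing, so $\psi_t$ exists for all $t\ge0$.

Let $\mathcal L$ be the linear operator $q\mapsto w*q$ on $\mathcal Q$. The derivative of $(e^{-(t-s)\mathcal L}q)(\psi_sx)$ with respect to $s$ is zero. Therefore

$$q\circ\psi_t=e^{-t\mathcal L}q\in\mathcal Q. \tag{7}$$

Taking $q=w*w$, we see that the squared speed of a trajectory is a finite sum of terms $at^je^{\lambda t}$, with $a,\lambda\in\mathbf C$. It is nonincreasing and has finite integral, so it tends to zero. An exponential polynomial which tends to zero does so exponentially. Thus the trajectory has finite length and converges to a critical point. By convexity this is a minimum point.

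2) The criterion for $\exp_zX\in\Sigma$ follows from (4), because $S$ is positive semidefinite. Applied at every $z\in\Sigma$, it gives the remaining assertions.

3) By (7), $q\circ\pi$ is a pointwise limit of elements of the finite dimensional space $\mathcal Q$. It therefore belongs to $\mathcal Q$, and the jets converge too. By (5),

$$j_z(q\circ\psi_t)=(c,\ e^{-tS}b,\ e^{-tS}Ae^{-tS}).$$

It remains to note that $e^{-tS}\to N$. ∎

Among all $w\in\mathcal Q$ with $\min w=0$, the zero function included, choose one whose zero set $\Sigma$ has the least dimension. We call $\Sigma$ a *core* of $M$.

**Lemma 9.** *Every quadratic function on $M$ is constant on a core $\Sigma$.*

*Proof.* We first observe that a nonnegative $u\in\mathcal Q$ which vanishes at one point $z\in\Sigma$ vanishes on all of $\Sigma$. Indeed, the zero set of $w+u$ lies in $\Sigma$ and cannot have smaller dimension. The two sets have the same tangent space at $z$, so they coincide by Lemma 8.

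Let $q\in\mathcal Q$. The function $u=(q*q)\circ\pi$ is quadratic and nonnegative, so it attains its minimum. Since $u\circ\pi=u$, it attains it on $\Sigma$. The observation, applied to $u-\min u$, shows that $|\operatorname{grad}q|$ is constant on $\Sigma$.

Consequently $q$ grows at most linearly on each geodesic of $\Sigma$, and is affine there. If $z\in\Sigma$ and $j_zq=(c,b,A)$, this means that $NAN=0$.

The quadratic function $v=q\circ\pi-c$ thus has the jet $(0,Nb,0)$ at $z$. By (4),

$$|v(y)|\le|b|\,d(z,y)\qquad\text{for all }y\in M.$$

Hence $v$ is affine on every geodesic of $M$, and $v^2\in\mathcal Q$. The observation, applied to $v^2$, gives $v=0$ on $\Sigma$. So $q=c$ on $\Sigma$. ∎

**Theorem 10.** *Let $\Sigma$ be a core of $M$. Then $w=\frac12d(\cdot,\Sigma)^2$ is quadratic, and the normal exponential map of $\Sigma$ is a diffeomorphism onto $M$.*

*Take local coordinates $\sigma$ on $\Sigma$ and coordinates $x$ in an orthonormal frame of its normal bundle, with corresponding momenta $\eta$ and $p$. Then*

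$$w=\tfrac12|x|^2,\qquad \ddot w=|p|^2,\qquad 2H=|p|^2+K,$$

*where $K\ge0$ and $K(\sigma,sx,\eta,p/s)=K(\sigma,x,\eta,p)$ for all $s>0$.*

*Proof.* Let $w_0$ be a function defining the core, with Hessian operator $S$ at a point $z\in\Sigma$. By (5), repeated multiplication by $w_0$ produces quadratic functions with the jets $(0,0,2^jS^{j+1})$, $j\ge0$. A linear combination $w$ of them has the jet $(0,0,I-N)$.

By (4), $w$ is nonnegative and has zero set $\Sigma$. The functions $w*w$ and $2w$ have the same jet at $z$, so

$$|\operatorname{grad}w|^2=2w\qquad\text{on }M. \tag{8}$$

By (5) and (8), the Hessian operator of $w$ is a projection at every point of $\Sigma$. It is the projection on the normal space. Thus $w(\exp X)=\frac12|X|^2$ for every normal vector $X$. Each point of $M$ is reached from $\Sigma$ by a shortest geodesic, which is normal. Hence $w=\frac12d(\cdot,\Sigma)^2$.

Along a normal geodesic $\gamma(t)=\exp(tX)$, $t\ge0$, we have

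$$dw(\dot\gamma)=t|X|^2=|\operatorname{grad}w|\,|\dot\gamma|.$$

So $\operatorname{grad}w=t\dot\gamma$. It follows that the flow of $-\operatorname{grad}w$ exists for all real times and satisfies

$$\psi_t(\exp X)=\exp(e^{-t}X).$$

The normal exponential map is a local diffeomorphism near the zero section, and by this identity it is one everywhere. Suppose that two normal vectors have the same image. Letting $t\to\infty$ shows that they have the same base point. Taking $t$ large then shows that they are equal. So the map is a diffeomorphism.

In the coordinates of the statement, $\operatorname{grad}w=\sum x^i\partial/\partial x^i$. Hence $\dot w=x\cdot p$, and for any function $a$ on $T^*M$,

$$\{a,\dot w\}=p\cdot a_p-x\cdot a_x.$$

Formulas (6) and (8) give $\{\ddot w,\dot w\}=2\ddot w$, that is,

$$\ddot w(\sigma,sx,\eta,p/s)=s^{-2}\,\ddot w(\sigma,x,\eta,p).$$

Since $\ddot w$ is a quadratic form in $(\eta,p)$, this is equivalent to

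$$\ddot w(\sigma,x,\eta,p)=\ddot w(\sigma,sx,s\eta,p).$$

As $s\to0$, the right side tends to $\ddot w(\sigma,0,0,p)=|p|^2$.

Finally, $\{H,\dot w\}=\ddot w$. So $K=2H-\ddot w$ satisfies $\{K,\dot w\}=0$, which is the stated invariance. It gives

$$0\le2H(\sigma,sx,\eta,p/s)=K(\sigma,x,\eta,p)+s^{-2}|p|^2.$$

Letting $s\to\infty$, we obtain $K\ge0$. ∎

**Corollary 11.** *For a complete manifold $M$ the following are equivalent:*

*1) there is a quadratic function on $M$ with positive definite Hessian;*

*2) a core of $M$ is a point;*

*3) $M$ is isometric to a model $M_{\mathcal R}$.*

*Proof.* Lemma 9 shows that 1) implies 2), and Theorem 4 shows that 3) implies 1).

Assume 2). The coordinates $x$ of Theorem 10 are then global normal coordinates. We have $K=K^{ij}(x)p_ip_j$, with smooth coefficients satisfying $K^{ij}(sx)=s^2K^{ij}(x)$. These coefficients are therefore homogeneous quadratic polynomials. By (3), $K=\frac13\mathrm{Rm}(x,p,p,x)$, with the curvature taken at the core. Since $K\ge0$, we obtain 3). ∎

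**Corollary 12.** *A core $\Sigma$ of a nonflat Hadamard manifold has positive dimension, and $\mathcal Q(\Sigma)$ consists of the constants.*

*Proof.* A model with nonpositive curvature has $\mathcal R=0$ and is flat. So $\dim\Sigma>0$ by Corollary 11.

Let $w$ be as in Theorem 10, let $G=\operatorname{grad}w$, and let $l$ be the codimension of $\Sigma$. By that theorem, $\nabla^2w$ has rank $l$ and $0\le\nabla^2w\le g$. Hence $\Delta w\le l$, with equality on $\Sigma$.

The symmetric part of $\nabla^3w$ vanishes. Taking its trace gives $d\Delta w+2\operatorname{div}\nabla^2w=0$. Since $\operatorname{div}\nabla^2w=d\Delta w+\mathrm{Ric}(G,\cdot)$, we find

$$3\,d\Delta w=-2\,\mathrm{Ric}(G,\cdot).$$

Thus $\Delta w$ is nondecreasing along the normal rays from $\Sigma$. It must be constant, and $\mathrm{Ric}(G,G)=0$.

The sectional curvature being nonpositive, we get $\mathrm{Rm}(G,X,X,G)=0$ for all $X$. The form $\mathrm{Rm}(\cdot,X,X,\cdot)$ is semidefinite, so $\mathrm{Rm}(G,X,X,\cdot)=0$. Therefore $\mathrm{Rm}(G,\cdot,\cdot,\cdot)$ is alternating, and it vanishes by the first Bianchi identity.

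By the Ricci identity, $\nabla^3w$ is now symmetric, hence zero. So the distribution $\ker\nabla^2w$ is parallel, and $\Sigma$ is one of its leaves. By the de Rham theorem, $\Sigma$ is a Riemannian factor of $M$. Every quadratic function on $\Sigma$ then extends to one on $M$, and is constant by Lemma 9. ∎

## 4 Growth analysis of the barrier parameter

By (1), a barrier with small parameter on a large domain is almost quadratic near the base point. The next lemma transfers linear identities from quadratic functions to almost quadratic ones.

Fix $z\in M$, and let $\mathcal P$ be the space of polynomials of degree at most two on $T_zM$. For a $C^3$ function $F$, let $P_F\in\mathcal P$ be the Taylor polynomial of $F\circ\exp_z$ at 0. Let $\tau_\rho(F)$ be the maximum of $|\nabla^3F(X,X,X)|$ over the unit vectors at points of the closed ball $\bar B(z,\rho)$.

**Lemma 13.** *Let $\ell$ be a linear functional on $\mathcal P$ such that $\ell(P_q)=0$ for all $q\in\mathcal Q$. There are $\rho,C>0$ such that*

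$$|\ell(P_F)|\le C\,\tau_\rho(F)$$

*for every $C^3$ function $F$ defined near $\bar B(z,\rho)$.*

*Proof.* Take a geodesic $\gamma$, possibly constant, four distinct times $t_0,\dots,t_3$, and vectors $X_i$ with $\exp_zX_i=\gamma(t_i)$. These data define a functional

$$\Lambda(P)=\sum_{i=0}^3c_iP(X_i),\qquad c_i=\prod_{j\ne i}(t_i-t_j)^{-1}.$$

The $c_i$ are the coefficients of the third divided difference.

Suppose that $P$ is annihilated by all such functionals. Constant geodesics show that $P$ is constant on the fibres of $\exp_z$. So $P=q\circ\exp_z$ for a function $q$ on $M$, which is smooth near $z$. The other functionals show that $q$ is a polynomial of degree at most two on each geodesic.

To see that $q$ is smooth near any point $y$, choose a smooth vector field $V$ near $y$ with $\exp_yV_y=z$, and three distinct times $s_i$ close to 1. By Lagrange interpolation, $q(y')$ is a fixed linear combination of the values $q(\exp_{y'}(s_iV_{y'}))$. These are smooth for $y'$ near $y$. Thus $q\in\mathcal Q$, and $\ell(P)=0$.

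Since $\mathcal P$ has finite dimension, it follows that $\ell$ is a linear combination of finitely many functionals $\Lambda$. Choose $\rho$ so that their vectors satisfy $|X_i|\le\rho$ and their geodesic segments lie in $\bar B(z,\rho)$. Taylor's formula and the mean value theorem for divided differences give

$$|P_F(X_i)-F(\gamma(t_i))|\le\frac{\rho^3}{6}\,\tau_\rho(F),\qquad\Big|\sum_ic_iF(\gamma(t_i))\Big|\le\frac{|\dot\gamma|^3}{6}\,\tau_\rho(F).$$

These inequalities bound each $\Lambda(P_F)$, and hence $\ell(P_F)$. ∎

We can now prove the main result.

**Theorem 14.** *Let $M$ be a complete connected Riemannian manifold and $o\in M$. Exactly one of the following holds.*

*1) $M$ is isometric to a model $M_{\mathcal R}$. Then every ball about the origin of the model has a barrier of parameter 1.*

*2) There is $c=c(M,o)>0$ such that, whenever $0<r\le R$ and $B(o,r)\subset D\subset B(o,R)$, every barrier on $D$ has parameter*

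$$\nu\ge c\,\frac{r}{R^{2/3}}.$$

*Proof.* In a model, $B(0,t)$ lies between the balls about $o$ of radii $t\pm d(o,0)$. So 1) excludes 2), by Theorem 4.

Suppose that $M$ is not a model. By Corollary 11 it has a core $\Sigma$ of positive dimension. Since $\nu\ge1$ and $r/R^{2/3}\le r^{1/3}$, it is enough to treat large $r$.

If $\Sigma$ is compact, then $\Sigma\subset D$ for large $r$. A function on $D$ cannot have positive definite Hessian at a maximum point of its restriction to $\Sigma$. So $D$ has no barrier, and there is nothing to prove.

Let $\Sigma$ be noncompact, and fix $z\in\Sigma$. By Lemma 8, shortest geodesics from $z$ to a divergent sequence in $\Sigma$ are tangent to $\Sigma$. A subsequence of them converges to a ray of $M$, with unit initial vector $V\in T_z\Sigma$.

By Lemma 9, $\nabla^2q(V,V)=0$ for all $q\in\mathcal Q$. Lemma 13 therefore provides $\rho$ and $C$, independent of the barrier $F$, such that

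$$\nabla^2F(V,V)\le C\,\tau_\rho(F).$$

For large $r$ we have $\bar B(z,\rho)\subset B(o,r/2)$, and the ray leaves $D$ by the time $2R$. Lemma 2 and (1) give

$$\frac1{4R^2}\le\nabla^2F(V,V)\le2C\Big(\frac{6\nu}{r}\Big)^3.$$

This is 2). ∎

A nonflat model is real analytic and has positive scalar curvature at the origin. So 2) holds for every complete manifold of nonpositive scalar curvature other than Euclidean space. It also holds for every nonflat compactly supported perturbation of the Euclidean metric, however small.

For $R=Lr$ the bound has the order $r^{1/3}$. We do not know whether this exponent is optimal in general. For the class of Hadamard manifolds we can give the optimal exponent.

**Theorem 15.** *Let $M$ be a nonflat Hadamard manifold, or a complete manifold whose quadratic functions are all constant. For each $o\in M$ there is $c>0$ such that every barrier on an open set containing $B(o,r)$ has parameter*

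$$\nu\ge c\,r.$$

*If $M$ is also homogeneous, then $c$ does not depend on $o$.*

*Proof.* First suppose that $\mathcal Q$ consists of the constants, and take $z=o$. For a barrier $F$, put

$$\varepsilon=|dF(z)|+|\nabla^2F(z)|>0.$$

Apply Lemma 13 to each coefficient of degree one or two. We obtain a radius $\rho$ such that $\varepsilon\le C_1\tau$, where $\tau=\tau_\rho(F)$. Here and below the constants $C_i$ depend only on $(M,o)$.

We may assume that $6\nu/r\le1/(2\rho+2)$, since otherwise the linear bound already holds. In particular $r\ge12(\rho+1)$. Consider a unit speed geodesic starting in $\bar B(z,\rho)$. By (1) and Lemma 2,

$$\tfrac23\,s(0)\le s(t)\le2\,s(0)\qquad\text{for }|t|\le\rho+1. \tag{9}$$

Applied to the geodesics from $z$, this gives $|F-F(z)|\le C_2\varepsilon$ on $\bar B(z,\rho+1)$. For a unit speed geodesic $\gamma$ starting at any point of $\bar B(z,\rho)$, it then gives

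$$\tfrac49\,s(0)^2\le F(\gamma(1))-2F(\gamma(0))+F(\gamma(-1))\le4C_2\varepsilon.$$

Self-concordance now yields

$$\tau\le C_3\varepsilon^{3/2}\le C_4\tau^{3/2}.$$

As $\tau\ge\varepsilon/C_1>0$, we get $\tau\ge C_4^{-2}$. Comparison with (1) proves that $\nu\ge cr$.

Now let $M$ be a nonflat Hadamard manifold, with core $\Sigma$ and $z\in\Sigma$. The restriction of $F$ to $D\cap\Sigma$ is a barrier of parameter $\nu$. For $r\ge2d(o,z)$, its domain contains the ball of radius $r/2$ about $z$ in $\Sigma$. By Corollary 12 the first case applies to $\Sigma$. Smaller values of $r$ are covered by $\nu\ge1$.

The last assertion follows by applying an isometry. ∎

**Example 16.** *There is a nonflat Hadamard surface on which the large balls about a point have barriers of parameter at most a constant times the radius.*

Take $g=d\varrho^2+\varphi(\varrho)^2d\theta^2$, where $\varphi$ is smooth and convex, $\varphi=\varrho$ near 0, and $\varphi=2\varrho-1$ for $\varrho\ge2$. The region $\varrho\ge2$ is locally Euclidean, with polar radius $s=\varrho-\frac12$. On it define

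$$u=s^2,\qquad v=s-\ln s.$$

Extend $u$ and $v$ to smooth even functions of $\varrho$ with positive second derivative. Both have positive definite Hessian on the surface. Moreover $|dv|\le1$ and $\nabla^2u\ge c_0g$ for some $c_0>0$.

In the flat region, a vector $X$ with radial and angular components $a,b$ satisfies

$$\nabla^2v(X,X)=\frac{a^2+(s-1)b^2}{s^2},\qquad|\nabla^3v(X,X,X)|\le\frac{3|a|b^2}{s^2}+\frac{2|X|^3}{s^3}.$$

Since $s\ge3/2$, the function $Cv$ is 1-self-concordant there for large $C$. For large $R$ consider

$$F=Cv-R\ln(R^2-u)\qquad\text{on }B(0,R+\tfrac12).$$

In the flat region both terms are 1-self-concordant, and so is their sum. On the disc $\varrho\le2$, the second term is convex and its third derivative is bounded uniformly in $R$. So a large $C$, independent of $R$, makes $F$ 1-self-concordant there too.

Finally, $\nabla^2F\ge c_0g/(2R)$. Therefore

$$|dF(X)|\le\Big(C\sqrt{2R/c_0}+\sqrt R\Big)\,\nabla^2F(X,X)^{1/2},$$

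and the parameter is $O(R)$.

## 5 Consequences for the logarithmic barrier algorithm

One reason for introducing a Riemannian metric is to make a nonconvex feasible region convex. The next theorem shows that, for regions comparable to balls and with slowly growing parameter, this gain disappears at large scale.

**Theorem 17.** *Let $M$ be complete, $o\in M$, $L\ge1$ and $r_j\to\infty$. Let $D_j$ be totally convex open sets with $B(o,r_j)\subset D_j\subset B(o,Lr_j)$. Suppose that they have barriers of parameters $\nu_j$ with $\nu_j/r_j^{1/3}\to0$. Then $M$ is a model $M_{\mathcal R}$. In its coordinates, every Hausdorff limit of a subsequence of $r_j^{-1}\bar D_j$ is a convex body in the Euclidean sense.*

*Proof.* The first assertion follows from Theorem 14. Put $E_j=r_j^{-1}D_j$ and assume that $\bar E_j\to E$. The set $E_j$ is totally convex in $M_{r_j^2\mathcal R}$. For large $j$ it contains $\{|x|<1/2\}$, and the $E_j$ are uniformly bounded.

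The Hamiltonian flow of $K/2$ preserves $|x|$ and $|p|$. It commutes with the free flow $(x,p)\mapsto(x+tp,p)$ and with the maps $(x,p)\mapsto(sx,p/s)$. Denote its position component by $\Theta_t(x,p)$. The geodesics of $M_{r_j^2\mathcal R}$ are then

$$\gamma(t)=\Theta_{r_j^2t}(x+tp,p). \tag{10}$$

*Step 1: a cone property.* Let $y\in E_j$, $|z|<1/2$ and $0<\delta<1$. We show that $x=(1-\delta)y+\delta z$ lies in $E_j$.

Take a shortest geodesic with $\gamma(0)=y$ and $\gamma(1)=x$. The metric is at most the Euclidean one, so its momentum satisfies $|p|\le|x-y|$. By (2), $|\gamma(t)|^2$ and $|y+t(x-y)|^2$ are quadratic polynomials which agree at 0 and 1. The leading coefficient of the first is at most that of the second. Hence $|\gamma(1/\delta)|\le|z|$, and total convexity gives $x\in E_j$.

Let $U_\delta$ be the open Euclidean $\delta/4$-neighbourhood of $(1-\delta)E$. It follows that $U_\delta\subset E_j$ for all large $j$. In particular $U_\delta\subset E$.

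*Step 2: invariance of $E$.* Let $(x,p)$ be a recurrent point of the flow of $K/2$, with $x\in U_\delta$. Given $s>0$, choose $T>s$ with $\Theta_T(x,p)\in U_\delta$. By (10), the curves

$$t\mapsto\Theta_t(x+r_j^{-2}tp,\ p),\qquad0\le t\le T,$$

are geodesics. For large $j$ their ends lie in $U_\delta$, so they are contained in $E_j$. In the limit, $\Theta_s(x,p)\in E$.

Recurrent points are dense, by the Poincaré recurrence theorem. By continuity, and letting $\delta\to0$, we get $\Theta_s(x,p)\in E$ for all $x\in E$, all $p$ and all $s>0$. Replacing $p$ by $-p$ covers $s<0$. Thus $x\in E$ if and only if $\Theta_s(x,p)\in E$. The same holds for every positive multiple of $E$.

*Step 3: convexity.* Let $y_0,y_1\in E$. Put $x=(1-\delta)y_0$ and $p=(1-\delta)(y_1-y_0)$. By Step 2, the geodesic (10) has $\gamma(0),\gamma(1)\in(1-\delta)E$. So $\gamma(1/2)\in E_j$ for large $j$.

Since $\bar E_j\to E$, we then have $(1-\delta)\gamma(1/2)\in U_\delta\subset E$ for large $j$. Step 2 gives $(1-\delta)(x+p/2)\in E$. Letting $\delta\to0$, we obtain $(y_0+y_1)/2\in E$. The set $E$ is compact and contains a ball, so it is a convex body. ∎

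Finally, consider the convex program of [11],

$$(P)\qquad\max\{f(x)\mid a_\alpha(x)\le0,\ \alpha=1,\dots,m,\ x\in M\},$$

where $-f$ and the $a_\alpha$ are convex $C^3$ functions on $M$. Put

$$\mathcal F^\circ=\{x\mid a_\alpha(x)<0\text{ for all }\alpha\},\qquad F=-\sum_{\alpha=1}^m\ln(-a_\alpha).$$

Assume that $\nabla^2F$ is positive definite and that $F-f/\mu$ is $k$-self-concordant for all $\mu>0$, with $k\ge1$. For fixed $\theta$ and $\lambda$, the bound on inner iterations stated in [11, Theorem 14] has the order $k^2m$.

**Corollary 18.** *Fix a complete manifold $M$ and $o\in M$. For programs satisfying the above assumptions, the following hold with $c=c(M,o)>0$.*

*1) If $M$ is not a model and $B(o,r)\subset\mathcal F^\circ\subset B(o,R)$, with $r\le R$, then $k^2m\ge c\,rR^{-2/3}$.*

*2) If $M$ is a nonflat Hadamard manifold and $B(o,r)\subset\mathcal F^\circ$, then $k^2m\ge c\,r$.*

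*Proof.* Letting $\mu\to\infty$ shows that $F$ is $k$-self-concordant. Convexity of the constraints and the Cauchy–Schwarz inequality give

$$dF(X)^2\le m\sum_{\alpha=1}^m\Big(\frac{da_\alpha(X)}{a_\alpha}\Big)^2\le m\,\nabla^2F(X,X).$$

So $k^2F$ is a barrier of parameter $k^2m$ on $\mathcal F^\circ$, and Theorems 14 and 15 apply. ∎
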